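# Poisoning Naive Bayes with Missing Values: Two Features or Three Test Points Suffice for Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training cells must be erased to make each of $k$ test points certifiably non-robust for a Naive Bayes Classifier. Bian, Ouyang, Fan and Koutris proved this problem NP-complete when there are at least three features and unboundedly many test points. We prove that, with two labels, it is NP-complete (i) for **two features**, and (ii) for **three test points**. Together with new algorithms, this classifies the problem under all constant bounds on the numbers of features, labels and test points, except for two test points with unboundedly many features. In that case we come within one cell of the optimum in polynomial time. We also give a deterministic $O(m\log 2k)$-approximation for $m$ labels. For fixed $m$, this ratio is optimal up to a constant unless P = NP.

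## 1. Introduction

A classifier trained on an incomplete table may give the same prediction however the gaps are filled. The test point is then *certifiably robust*, and cleaning the table cannot change its prediction. An attacker can remove this guarantee by erasing cells. The number of cells needed measures how much missing data the predictions tolerate.

Bian et al. (2024) introduced this attack for the Naive Bayes Classifier (NBC). They solved it for one test point, and proved NP-completeness for every number $d\ge3$ of features (their Theorem 4.4). Their reduction uses one test point per edge of a graph, and their algorithm for several test points is a heuristic. This leaves the following question.

> *How few features or test points make poisoning hard, and how close to the optimum can an efficient attacker get?*

An example shows the effect behind our two main reductions.

**Example 1.1.** There is one feature. Label $A$ has rows $a,a$, and label $B$ has rows $a,b,c$. NBC predicts $A$ for $a$, and $B$ for $b$ and $c$. Erase both cells of $A$. Filling them with $b,b$ changes the predictions for $a$ and $b$, while filling them with $c,c$ changes the prediction for $c$. So the same erasures weaken $A$ at one test point and strengthen it at others. We use test points predicted $B$ to dictate where the attacker must erase cells of $A$.

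**Contributions.** Let $d$, $m$ and $k$ be the numbers of features, labels and test points, and let OPT be the least number of cells to erase.

- We prove NP-completeness for $m=2$ and every $d\ge2$ (Theorem 4.1). The threshold is exact, since $d=1$ is polynomial for fixed $m$.
- We prove NP-completeness for $m=2$ and $k=3$ (Theorem 4.2). The main step shows that Subset Product stays hard when all factors have the form $(b+1)/b$, with $b$ in unary.
- We find attacks of size at most $\mathrm{OPT}+k-1$ for fixed $k$, and of size $O(m\log 2k)\cdot\mathrm{OPT}$ in general (Theorems 3.2 and 3.3). Ratio $(1-\varepsilon)\ln k$ is NP-hard (Theorem 4.4).

The resulting picture is below. Entries marked † are due to Bian et al.

| | $k=1$ | $k=2$ | fixed $k\ge3$ | unbounded $k$ |
|---|---|---|---|---|
| $d=1$, fixed $m$ | P† | P | P | P |
| $d=1$, unbounded $m$ | P† | P | P | NP-complete |
| $d=2$ | P† | P | P | NP-complete |
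| fixed $d\ge3$ | P† | P | P | NP-complete† |
| unbounded $d$ | P† | open; $\mathrm{OPT}+1$ achievable | NP-complete | NP-complete† |

## 2. Preliminaries

**Data Model.** A complete dataset $\mathcal D$ has $n$ rows, which may repeat, and $d$ categorical features. There are $m\ge2$ labels, and label $l$ has $N_l\ge1$ rows. The *block* $(l,j)$ consists of the cells of these rows in column $j$, and $E_{l,j}(v)$ of them have value $v$. We write $t[j]$ for the $j$-th coordinate of a test point $t$.

**Naive Bayes Classifier.** NBC predicts the label with the largest support
$$S(l\mid t)=\frac{N_l}{n}\prod_{j=1}^d\frac{E_{l,j}(t[j])}{N_l}.$$

**Missing Values and Possible Worlds.** An *attack* is a set $X$ of feature cells to be replaced by `NULL`. A possible world fills these cells from a fixed domain. The domain has at least two values and contains all values of $\mathcal D$ and of the test points. In particular, $\mathcal D$ is a possible world.

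Suppose $X$ erases $M_{l,j}$ cells of block $(l,j)$, of which $x_{l,j}(v)$ have value $v$. The extreme supports over all possible worlds are
$$S^\downarrow(l\mid t)=\frac{N_l}{n}\prod_j\frac{E_{l,j}(t[j])-x_{l,j}(t[j])}{N_l},\qquad
S^\uparrow(l\mid t)=\frac{N_l}{n}\prod_j\frac{E_{l,j}(t[j])+M_{l,j}-x_{l,j}(t[j])}{N_l}.\tag{1}$$

**Certifiable Robustness.** As in Lemma 3.1 and Algorithm 1 of Bian et al., $t$ is certifiably robust if one label has strictly largest support in every possible world. Otherwise it is *non-robust*. Test points whose largest support is tied in $\mathcal D$ are always non-robust, so we discard them.

Each remaining $t$ has a unique *winner* $w$ in $\mathcal D$, and we call the other labels its *rivals*. Cells of different labels are filled independently. Hence $t$ is non-robust exactly when some rival $r$ satisfies
$$S^\uparrow(r\mid t)\ge S^\downarrow(w\mid t).\tag{2}$$
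Erasing more cells preserves (2).

**Problem Definitions.** An attack is *successful* if it makes all $k$ test points non-robust. The Data Poisoning Problem asks for a successful attack of minimum size OPT. Erasing every cell is successful, so $\mathrm{OPT}\le nd$. The decision version asks whether $\mathrm{OPT}\le K$, and is in NP by (1) and (2).

## 3. Data Poisoning Algorithms

### 3.1. Exact Algorithms

By (1), the effect of an attack on a block depends on at most $k+1$ numbers: the erased counts of the test values, and the number of other erased cells. We call such a vector an *option*. Each block has at most $(n+1)^{k+1}$ options.

**Theorem 3.1.** *The problem is solvable in polynomial time if $d$ and $k$ are fixed, or if $d=1$ and $m$ is fixed.*

*Proof.* In the first case, try all choices of one rival per test point. Only the at most $2kd$ blocks of winners and chosen rivals matter, so we can enumerate their options.

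In the second case, try all vectors $(M_{l,1})_l$. Once this vector is fixed, the robustness of a test value $v$ depends only on $(x_{l,1}(v))_l$. Process the values $v$ in turn. For each, allow all vectors with $0\le x_{l,1}(v)\le E_{l,1}(v)$, requiring non-robustness if $v$ is a test value. Maintain the at most $(n+1)^m$ reachable vectors of partial sums. The guess is realizable exactly when it is reachable at the end. Return a realizable guess of least sum. ∎

### 3.2. A Fixed Number of Test Points

**Theorem 3.2.** *A successful attack of size at most $\mathrm{OPT}+k-1$ can be found in time $(nd)^{O(k)}$.*

After taking logarithms, (2) is additive over blocks. A dynamic program keeps one test point exact and rounds the others. One further erasure per rounded test point repairs the error. The proof is in Appendix A.2.

### 3.3. Many Test Points

**Theorem 3.3.** *A successful attack of size $O(m\log 2k)\cdot\mathrm{OPT}$ can be found deterministically in time polynomial in $n$, $d$ and $k$.*

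We pay separately for the two effects of an erasure seen in Example 1.1. This costs a constant factor, and turns each test point into a disjunction of knapsack covering constraints. The proof is in Appendix A.3.

## 4. Hardness of Data Poisoning

### 4.1. Two Features

**Theorem 4.1.** *For every $d\ge2$, the problem is NP-complete with $d$ features and two labels.*

Following Bian et al., we represent vertices by values of frequency one and edges by test points. With two features the graph is bipartite, so minimum vertex cover is easy. We therefore add two test points with the opposite prediction. They impose a separate budget on each side of the graph, which makes the covering problem hard. The proof is in Appendix B.1.

### 4.2. Three Test Points

**Theorem 4.2.** *The problem is NP-complete with two labels, domain $\{0,1,2,3\}$, and the three test points $(1,\dots,1)$, $(2,\dots,2)$ and $(3,\dots,3)$.*

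The third test point forces exactly one erasure in each of a list of columns. The other two compete for these erasures. Erasing one of $b+1$ equal cells divides a support by $(b+1)/b$, which leads to the following problem.

**Lemma 4.3.** *Given positive integers $b_1,\dots,b_s$, $u_1,\dots,u_h$ and $v_1,\dots,v_h$ in unary, it is NP-hard to decide whether some $I\subseteq\{1,\dots,s\}$ satisfies*
$$\prod_{j\in I}\frac{b_j+1}{b_j}=\prod_{i=1}^h\frac{u_i}{v_i}.$$

The difficulty is that prescribing the prime factors of $b$ leaves those of $b+1$ uncontrolled. We reserve some primes to encode an exact cover instance. Every other prime $\pi$ is cancelled with copies of $\pi/(\pi-1)$. The proofs are in Appendices B.2 and B.3.

### 4.3. Hardness of Approximation and the Classification

**Theorem 4.4.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the problem within $(1-\varepsilon)\ln k$. This holds for two labels and unboundedly many features, and also for one feature and unboundedly many labels. In both cases the decision version is NP-complete.*

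The proof is in Appendix B.4.

**Corollary 4.5.** *Restrict instances by $d\le d^*$, $m\le m^*$ and $k\le k^*$, where each bound is a positive integer or $\infty$, and $m^*\ge2$. Suppose $(d^*,k^*)\ne(\infty,2)$. The problem is in P if $k^*=1$, if $d^*$ and $k^*$ are finite, or if $d^*=1$ and $m^*$ is finite. Otherwise it is NP-complete.*

*Proof.* Theorems 3.1 and 3.2 give the polynomial cases. In any other case with $k^*$ finite, we have $d^*=\infty$ and $k^*\ge3$, so Theorem 4.2 applies. If $k^*=\infty$, then $d^*\ge2$ or $m^*=\infty$, so Theorem 4.1 or 4.4 applies. ∎

## 5. Related Work

**Robustness over Missing Data.** The closest work is Bian et al. (2024), whose problem we study. We know of no stronger previous result for it. Comparing extreme supports goes back to Ramoni and Sebastiani (2001). Karlaš et al. (2020) study certain predictions for nearest neighbors. Zhen et al. (2025) study which missing values must be repaired to learn an accurate model.

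**Data Poisoning.** Gupta et al. (2025) prove NP-completeness of targeted label flipping for linear classifiers. Their attacker changes labels and the learning algorithm is unspecified, so the setting differs from ours.

**Subset Product.** Encoding exact cover by primes is due to Yao (see Garey and Johnson, 1979). Ng et al. (2010) prove Product Partition strongly NP-hard. Neither result restricts the factors to ratios of consecutive integers. Our recursion from a prime $\pi$ to the factors of $\pi-1$ is the one in the primality certificates of Pratt (1975).

**Covering Algorithms.** The dynamic program for Theorem 3.2 adapts knapsack rounding (Ibarra and Kim, 1975). Theorem 3.3 uses the knapsack-cover inequalities and separation method of Carr et al. (2000), as applied to covering integer programs by Kolliopoulos and Young (2005). Its derandomization follows Raghavan (1988). Our contribution there is the reduction from poisoning to such a program.

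## 6. Conclusion, Limitations, and Future Work

Two features already make poisoning NBC NP-complete, and so do three test points. For any fixed number of labels, the best polynomial-time approximation ratio is $\Theta(\log k)$ unless P = NP.

We have not settled exact optimization for two test points and unboundedly many features. We also do not know whether the dependence on $m$ in Theorem 3.3 is necessary. All results concern unsmoothed NBC, as in Bian et al., and we have not evaluated the algorithms experimentally.

## A. Missing Details in Section 3

### A.1. An Additive Margin

Fix a test point $t$ with winner $w$ and a rival $r$. Let $\underline e_j$ and $\overline e_j$ be the numerators of the $j$-th factors of $S^\downarrow(w\mid t)$ and $S^\uparrow(r\mid t)$ in (1). They are integers in $[0,n]$.

Put $\Lambda=2d\ln n$. Define increasing functions $\mu,\nu$ by $\mu(e)=\nu(e)=\ln e$ for $e\ge1$, with $\mu(0)=-\Lambda$ and $\nu(0)=-(d+1)\Lambda$. The *margin* is
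$$\Delta_{t,r}=(d-1)\ln\frac{N_w}{N_r}+\sum_j\mu(\overline e_j)-\sum_j\nu(\underline e_j).\tag{3}$$
Every term is the logarithm of a rational of polynomial bit length, so sums of terms can be compared exactly.

**Lemma A.1.** *Condition (2) holds if and only if $\Delta_{t,r}\ge0$. If $-1/n\le\Delta_{t,r}<0$, then block $(w,1)$ has an unerased cell of value $t[1]$, and erasing any such cell makes (2) hold.*

*Proof.* The equivalence is immediate if no numerator is zero. If some $\underline e_j=0$, then (2) holds, and $\Delta_{t,r}\ge\Lambda-2(d-1)\ln n>0$. If all $\underline e_j>0$ and some $\overline e_j=0$, then (2) fails, and $\Delta_{t,r}\le2(d-1)\ln n-\Lambda<-1$.

Thus $-1/n\le\Delta_{t,r}<0$ implies that all numerators are positive. Decreasing $\underline e_1$ by one either makes it zero or raises the margin by $\ln(\underline e_1/(\underline e_1-1))\ge1/n$. ∎

### A.2. Proof of Theorem 3.2

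Try all choices of rivals $r_1,\dots,r_k$ for the test points $t_1,\dots,t_k$. Each margin $\Delta_i=\Delta_{t_i,r_i}$ is a constant plus $2d$ terms, each determined by the option of one block. For $i\ge2$, replace every such term by an integer multiple of $\eta=1/(4dn)$ within distance $\eta$.

Process the blocks in turn. The *state* of a partial attack consists of its size and its $k-1$ rounded partial sums. For each state, keep a partial attack with the largest exact partial sum for $\Delta_1$. This choice is compatible with every extension, because all quantities are additive. Each term has absolute value at most $(d+1)\Lambda$, so there are $(nd)^{O(k)}$ states and transitions.

Take an optimal attack and rivals witnessing its success. The attack stored at its final state has size OPT. It satisfies $\Delta_1\ge0$, and $\Delta_i\ge-4d\eta=-1/n$ for $i\ge2$. By Lemma A.1, at most $k-1$ further erasures make it successful.

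The algorithm applies this repair to every stored attack with $\Delta_1\ge0$ and all $\Delta_i\ge-1/n$, and returns the smallest result. Since $m\le n$, the total time is $(nd)^{O(k)}$. ∎

### A.3. Proof of Theorem 3.3

**Step 1: Separating the two effects.** A *plan* consists of nonnegative integers $q_{l,j}$ and $p_{l,j}(v)$, for all blocks and test values $v$. Its cost is their sum. Its margins are defined by (3), with
$$\overline e_j=\min\{N_r,\ E_{r,j}(t[j])+q_{r,j}\},\qquad \underline e_j=\max\{0,\ E_{w,j}(t[j])-p_{w,j}(t[j])\}.$$
A plan is feasible if every test point has a rival with nonnegative margin. Setting $p=x$ and $q=M$ for an optimal attack gives a feasible plan of cost at most $2\,\mathrm{OPT}$.

Conversely, a feasible plan gives a successful attack of at most twice its cost. Consider one block, and drop the subscripts. Mark $\min\{E(v),q\}$ cells of each value $v$. If more than $2q$ cells are marked, retain any $2q$ marks.

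For every $v$, at least $\min\{q,N-E(v)\}$ marked cells have a value other than $v$. If marks were dropped, this holds because $v$ has at most $q$ of the $2q$ marks. Otherwise it holds because $\sum_{u\ne v}\min\{E(u),q\}\ge\min\{q,N-E(v)\}$.

Erase the marked cells, together with $\min\{p(v),E(v)\}$ cells of each test value $v$. The margins of this attack are at least those of the plan.

**Step 2: Passing to items.** For a plan, $\Delta_{t,r}=-\beta_{t,r}+\sum_yF_{t,r,y}(y)$. Here $y$ ranges over the plan variables, each $F_{t,r,y}$ is nondecreasing and vanishes at zero, and $\beta_{t,r}>0$.

For each variable $y$ and each $0\le e\le\lceil\log_2n\rceil$, create an item $h=(y,e)$ with cost $c_h=2^e$ and weights
$$a_{t,r,h}=F_{t,r,y}(2^e)-F_{t,r,y}(\lfloor2^{e-1}\rfloor)\ge0.$$
Call an item set $Z$ feasible if each $t$ has a rival $r$ with total weight $a_{t,r}(Z)\ge\beta_{t,r}$.

Take the plan obtained from an optimal attack. For each positive variable $y$, choose its items up to the first $e$ with $2^e\ge y$. They cost less than $4y$. Hence the least cost $C^*$ of a feasible item set is at most $8\,\mathrm{OPT}$.

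Conversely, given a feasible $Z$, set each variable to its largest chosen $2^e$, or to zero if none is chosen. This plan is feasible and costs at most $c(Z)$. By Step 1 it yields a successful attack of size at most $2c(Z)$.

We may take the weights and demands to be rational. For fixed $t,r$, they are logarithms of rationals. Let $Q$ be the product of all the numerators and denominators of these rationals. If $a_{t,r}(Z)<\beta_{t,r}$, the gap is at least $-\ln(1-1/Q)\ge1/Q$. Rounding the weights up and the demand down, with total error below $1/Q$, therefore preserves the feasible sets. Polynomially many bits suffice.

**Step 3: A linear relaxation.** Put $\alpha=2m\lceil\log_2 8k\rceil$. For an integer $C\ge1$, take variables $z_h,\lambda_{t,r}\in[0,1]$ with $\sum_hc_hz_h\le C$ and $\sum_r\lambda_{t,r}\ge1$ for each $t$. For every $t,r$ and every item set $J$ with $a_{t,r}(J)<\beta_{t,r}$, also require
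$$\sum_{h\notin J}\min\Big\{1,\frac{a_{t,r,h}}{\beta_{t,r}-a_{t,r}(J)}\Big\}z_h\ge\lambda_{t,r}.\tag{4}$$
If $C\ge C^*$, the indicators of an optimal item set and of its witnessing rivals satisfy all these constraints.

Given a separation oracle, the ellipsoid method finds a point of a rational polytope or shows it empty, in polynomial time (Grötschel et al., 1988). At each queried point, check the explicit constraints, and check (4) only for $J=\{h:\alpha z_h\ge1\}$. Return a violated constraint if one is found, and otherwise stop. If the polytope is nonempty, this produces a point that passes the check. Trying $C=1,2,\dots$ gives such a point with $C\le C^*$.

**Step 4: Rounding.** Let $J$ be the set checked at this point. For each $t$, fix a rival $r$ with $\lambda_{t,r}\ge1/m$. Call $t$ *pending* if $a_{t,r}(J)<\beta_{t,r}$, and in that case let $\omega_{t,h}$ be the coefficients in (4).

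Include each item in $Z$ independently with probability $\min\{1,\alpha z_h\}$, so that $J\subseteq Z$. With $Z_h$ the indicator of item $h$, put
$$\Phi=\frac{c(Z)}{2\alpha C}+2\sum_{t\text{ pending}}\ \prod_{h\notin J}\Big(1-\frac{\omega_{t,h}Z_h}{2}\Big).$$
By (4), $\mathbb E\Phi\le\frac12+2ke^{-\alpha/(2m)}\le\frac34$. Since $\Phi$ is multilinear, its conditional expectations are computed by substitution. Fixing the items outside $J$ one at a time gives a set $Z\supseteq J$ with $\Phi<1$.

Then $c(Z)<2\alpha C$, and every product in $\Phi$ is below $1/2$. The product for $t$ is at least $1-\frac12\sum_{h\notin J}\omega_{t,h}Z_h$, so this sum exceeds $1$. Hence $a_{t,r}(Z)\ge\beta_{t,r}$, and $Z$ is feasible. The resulting attack has size at most $4\alpha C\le32\alpha\,\mathrm{OPT}$. ∎

## B. Missing Details in Section 4

We specify datasets by their value counts in each block. The remaining cells hold a *filler* value that no test point uses in that column. By (1), it does not matter how the cells of a label are assembled into rows.

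### B.1. Proof of Theorem 4.1

We reduce from Constraint Bipartite Vertex Cover, which is NP-complete (Kuo and Fuchs, 1987). The input is a bipartite graph with sides $V_1,V_2$, and positive integers $K_1,K_2$. The question is whether some vertex cover has at most $K_i$ vertices in $V_i$ for both $i$. We may assume $K_i\le|V_i|$. Put $K=K_1+K_2$ and $R=3K^2$. The attack budget is $K$.

**Constructing the test points.** In columns 1 and 2, take the point $(u,v)$ for each edge with $u\in V_1$ and $v\in V_2$. Add two *guards* $g_i=(\gamma_i,\gamma_i)$, where $\gamma_1,\gamma_2$ are new values. All further coordinates are $0$.

**Constructing the dataset.** Label $A$ has $N$ rows and label $B$ has $2N$, where $N=|V_1|+|V_2|+R^2$. Column $i\in\{1,2\}$ has the following counts.

| Value | Label $A$ | Label $B$ |
|---|---|---|
| each $v\in V_i$ | $1$ | $1$ |
| $\gamma_i$ | $0$ | $(2K_i-1)R$ |
| $\gamma_{3-i}$ | $R^2$ | $R$ |

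All further columns are constantly $0$. Multiply every support by $2Nn$. An edge point then has supports $2$ for $A$ and $1$ for $B$. Guard $g_i$ has supports $0$ for $A$ and $(2K_i-1)R^2$ for $B$.

($\Longrightarrow$) Extend a valid cover to have exactly $K_i$ vertices in $V_i$, and erase the $A$-cells of its vertices. Every edge point now has $S^\downarrow(A)=0$. Guard $g_i$ has $S^\uparrow(A)\ge2K_iR^2>(2K_i-1)R^2$. So the attack is successful.

($\Longleftarrow$) Take a successful attack of size at most $K$, and suppose $M_{A,i}\le K_i-1$ for some $i\in\{1,2\}$. Then
$$S^\uparrow(A\mid g_i)\le2(K_i-1)(R^2+K)\le(2K_i-2)R^2+2K^2.$$
Every coordinate of $g_i$ has $B$-count at least $R$, so
$$S^\downarrow(B\mid g_i)\ge(2K_i-1)R^2\Big(1-\frac KR\Big)\ge(2K_i-1)R^2-2K^2R.$$
The second bound exceeds the first by $3K^4-2K^2>0$. Thus $g_i$ is robust, a contradiction.

Hence the attack erases exactly $K_i$ cells of block $(A,i)$ for $i=1,2$, and nothing else. An edge point is then non-robust only if the $A$-cell of one of its endpoints is erased. The erased vertices form the required cover. ∎

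### B.2. Proof of Lemma 4.3

Call a rational a *step* if it equals $(b+1)/b$ or $b/(b+1)$ for a positive integer $b$. It suffices to prove hardness for lists of steps. Indeed, replacing a step $\theta<1$ by $1/\theta$, and the target $P$ by $P/\theta$, gives an equivalent instance: the choice of that step is complemented.

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). Given a set $W$ and a family $\mathcal F$ of triples, it asks whether a subfamily partitions $W$. Let $q=|W|+|\mathcal F|$. Choose the least integer $L\ge3$ such that the set $\mathcal P$ of primes in $(L,2L]$ has at least $5q$ elements. By the prime number theorem, $L=O(q\log q)$. All integers that we factor below are polynomially bounded, so trial division suffices.

**Step 1: Removing unwanted primes.** For $T\subseteq\mathcal P$, define a multiplicative homomorphism $\kappa_T$ of the positive rationals by recursion on primes:
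$$\kappa_T(\pi)=\pi\quad(\pi\in T),\qquad \kappa_T(\pi)=\kappa_T(\pi-1)\quad(\pi\notin T).$$
It has three properties.

**(a)** For a positive integer $u$, the value $\kappa_T(u)$ is a product of primes of $T$ and is at most $u$. Moreover, $u/\kappa_T(u)$ is a product of fewer than $u$ factors $\pi/(\pi-1)$, with $\pi\le u$ prime and $\pi\notin T$.

To see this, replace $u$ by $u(\pi-1)/\pi$ as long as it has a prime factor $\pi\notin T$. Each replacement decreases the integer and preserves its image. The process ends at $\kappa_T(u)$.

**(b)** We have $\kappa_T(u)=1$ for $u\le L$, and $\kappa_T(p\pm1)=1$ for $p\in\mathcal P$.

The first claim follows from (a). For the second, $p\pm1$ is twice an integer that is at most $L$.

**(c)** The value $\kappa_T(u)$ is obtained from $\kappa_{\mathcal P}(u)$ by deleting the prime factors outside $T$.

Both maps are homomorphisms. They agree on $T$, they equal $1$ on $\mathcal P\setminus T$ by (b), and they obey the same recursion on all other primes.

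**Step 2: Choosing the reserved primes.** For $p\in\mathcal P$, let $y_p=\kappa_{\mathcal P}(p^2+1)$. Since $p^2+1$ is even and $\kappa_{\mathcal P}(2)=1$, property (a) gives
$$y_p\le\frac{p^2+1}{2}<\min\{p^2,L^3\}.$$
Thus $p^2\nmid y_p$, and $y_p$ has at most two prime factors.

Form a graph on $\mathcal P$ by joining $p$ to each prime $p'\ne p$ that divides $y_p$. Every induced subgraph has at most twice as many edges as vertices, and so has a vertex of degree at most four. Repeatedly choosing such a vertex and deleting it with its neighbors gives an independent set $T$ of size $q$.

Write $\kappa=\kappa_T$. By (c), $\kappa(p^2+1)\in\{1,p\}$ for every $p\in T$. Since $p^4-1=(p-1)(p+1)(p^2+1)$, property (b) gives
$$\kappa\Big(\frac{p^4}{p^4-1}\Big)\in\{p^3,p^4\},\qquad \kappa\Big(\frac{p+1}{p}\Big)=\frac1p.\tag{5}$$

For distinct $p,p'\in T$ there is also a step with image $p'/p$. Choose $1\le a\le(p'-1)/2$ and $\sigma\in\{1,-1\}$ with $ap\equiv\sigma\pmod{p'}$. Put $a'=(ap-\sigma)/p'$. Then $1\le a'<p/2$, so $a,a'\le L$. The integers $a'p'$ and $ap$ are consecutive, and by (b),
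$$\kappa\Big(\frac{a'p'}{ap}\Big)=\frac{p'}p.\tag{6}$$

**Step 3: Encoding exact cover.** Assign distinct primes $p_e,p_F\in T$ to the elements $e\in W$ and the triples $F\in\mathcal F$. Using (5) and (6), create the following *main steps* for each triple $F$:

- a *selector* with image $p_F^{c_F}$, where $c_F\in\{3,4\}$;
- for each $e\in F$, a *link* with image $p_e/p_F$;
- if $c_F=4$, one more step with image $1/p_F$.

Let $\tau=\prod_{e\in W}p_e$. We claim that some subset of the main steps has product with image $\tau$ if and only if an exact cover exists.

Besides its selector, $F$ has exactly $c_F$ steps, and each contributes $-1$ to the exponent of $p_F$. That exponent is therefore zero exactly when all or none of the steps of $F$ are chosen. When this holds for every $F$, the exponent of $p_e$ counts the chosen triples containing $e$. This proves the claim.

**Step 4: Restoring exact products.** The numerators and denominators of the main steps are at most $H=16L^4$. Let $G$ be $H$ times the number of main steps. Let $\mathcal Q$ be the set of primes at most $H$ that are not in $T$. By (a), the product $\theta$ of any subset of the main steps can be written as
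$$\theta=\kappa(\theta)\prod_{\pi\in\mathcal Q}\Big(\frac{\pi}{\pi-1}\Big)^{f_\pi},\qquad f_\pi\in\mathbb Z,\quad|f_\pi|\le G.$$
Add $2G$ copies of the step $\pi/(\pi-1)$ for each $\pi\in\mathcal Q$, and set the target to
$$P=\tau\prod_{\pi\in\mathcal Q}\Big(\frac{\pi}{\pi-1}\Big)^{G}.$$
The steps and this list of factors of $P$ have polynomial total length in unary.

($\Longrightarrow$) Given an exact cover, choose main steps with $\kappa(\theta)=\tau$. Add $G-f_\pi\in[0,2G]$ copies of each $\pi/(\pi-1)$. The product is $P$.

($\Longleftarrow$) Suppose a subset has product $P$, and apply $\kappa$. The added steps have image $1$, and $\kappa(P)=\tau$. By Step 3 there is an exact cover. ∎

### B.3. Proof of Theorem 4.2

Take an instance of Lemma 4.3. Write $\theta_j=(b_j+1)/b_j$, $\Gamma=\prod_j\theta_j$ and $P=\prod_iu_i/v_i$. The instance is trivial unless $1<P<\Gamma$, so assume this. By appending pairs $u_i=v_i=1$, also assume $h>s$. Put $R=s+1$. The attack budget is $s$.

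**Constructing the dataset.** There are $s$ *item columns* and $h$ *scale columns*, with the counts below. Labels $A$ and $B$ have the same number of rows, namely the largest block total in the table. The filler is $0$. The dataset has polynomial size because the input is in unary.

| Block | Value 1 | Value 2 | Value 3 |
|---|---|---|---|
| $A$, item column $j$ | $b_j+1$ | $b_j+1$ | $0$ |
| $B$, item column $j$ | $b_j+1$ | $b_j$ | $R$ |
| $A$, scale column $i$ | $u_i$ | $v_i$ | $R^2$ |
| $B$, scale column $i$ | $v_i$ | $u_i$ | $R$ |

Let $t_c=(c,\dots,c)$ for $c=1,2,3$. The ratios $S(A\mid t_c)/S(B\mid t_c)$ are $P$, $\Gamma/P$ and $0$, respectively. The winners are therefore $A$, $A$ and $B$.

**The third test point.** Consider an attack of size at most $s$. Since $R>s$, we have $S^\downarrow(B\mid t_3)>0$. Making $t_3$ non-robust thus requires $S^\uparrow(A\mid t_3)>0$. So the attack must erase one $A$-cell in every item column, which uses the whole budget. Conversely, every attack of this form makes $t_3$ non-robust, because
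$$\frac{S^\uparrow(A\mid t_3)}{S^\downarrow(B\mid t_3)}=\frac{R^{2h}}{R^{s+h}}>1.$$

**The first two test points.** For an attack of this form, let $I_c$ be the set of item columns whose erased cell has value $c$. The supports of $B$ are unchanged. By (2), both $t_1$ and $t_2$ are non-robust exactly when
$$\prod_{j\in I_1}\theta_j\ge P\qquad\text{and}\qquad\prod_{j\in I_2}\theta_j\ge\frac{\Gamma}{P}.\tag{7}$$

($\Longrightarrow$) If $\prod_{j\in I}\theta_j=P$, take $I_1=I$ and let $I_2$ be its complement. Then (7) holds.

($\Longleftarrow$) The sets $I_1,I_2$ are disjoint and every $\theta_j>1$. Hence the two products in (7) multiply to at most $\Gamma$. Both inequalities must be equalities, so $I_1$ solves the instance. ∎

### B.4. Proof of Theorem 4.4

Set Cover is NP-complete. It is also NP-hard to approximate within $(1-\varepsilon)\ln N$, where $N$ is the instance size (Dinur and Steurer, 2014, Corollary 1.5).

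Let $F_1,\dots,F_q$, with $q\ge2$, cover a universe of $k\le N$ elements. We give two constructions with one test point per element. In each, a cover yields a successful attack of the same size. Conversely, a successful attack $X$ yields a cover of size at most $|X|$ in polynomial time. This proves the theorem. For the converse we may assume $|X|<q$, since otherwise we can output all the sets.

**Two labels.** Use $2q$ columns, and put $F_j=\emptyset$ for $j>q$. The test point $t_e$ has $t_e[j]=1$ if $e\in F_j$, and $t_e[j]=2$ otherwise. Both labels have $2q+1$ rows. In every column, $A$ has value 1 once and value 2 exactly $2q$ times, while $B$ has each of them once. Every winner is $A$.

Given a cover, erase the $A$-cell of value 1 in each of its columns. Then $S^\downarrow(A\mid t_e)=0$ for all $e$.

Conversely, given $X$, choose each set $F_j$ with $j\le q$ whose $A$-cell of value 1 is erased. Suppose $e$ is not covered. At least $q$ coordinates of $t_e$ equal 2, so the numerators for $S^\downarrow(A\mid t_e)$ in (1) multiply to at least $q^q\ge2^q$. Those for $S^\uparrow(B\mid t_e)$ multiply to at most
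$$\prod_j(1+M_{B,j})\le2^{|X|}<2^q.$$
Thus $t_e$ is robust, a contradiction.

**One feature.** The test points are the elements, and the labels are $0,1,\dots,q$. Label $0$ has $q$ rows of each element. Label $j\ge1$ has $q-1$ rows of each element of $F_j$, and one filler row. Supports are counts divided by $n$, so every winner is $0$.

Erasing the filler of label $j$ makes every element of $F_j$ non-robust. So a cover gives a successful attack of the same size.

Conversely, given $X$, choose $F_j$ whenever $j\ge1$ and $M_{j,1}\ge1$. For each erased cell of label $0$, also choose a set containing its value. This chooses at most $|X|$ sets.

Let $j$ be a rival witnessing that $e$ is non-robust. By (2),
$$E_{j,1}(e)+M_{j,1}+x_{0,1}(e)\ge q.$$
Since $|X|<q$, we have $E_{j,1}(e)>0$, so $e\in F_j$ and $E_{j,1}(e)=q-1$. Hence $M_{j,1}\ge1$ or $x_{0,1}(e)\ge1$, and in either case $e$ is covered. ∎
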